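# Constant Factor Approximation for 2-Route Multiway Cut via Subset Feedback Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be an undirected graph with a set $S$ of $k$ terminals. The node version of 2-route multiway cut asks for nodes of minimum total weight that meet every cycle through at least two terminals. The edge version asks for edges of minimum total weight whose deletion leaves no two terminals joined by two edge-disjoint paths. These problems contain Subset Feedback Vertex Set and Subset Feedback Edge Set, respectively.

The subset feedback problems have constant factor approximations. For 2-route multiway cut only polylogarithmic ratios were known, the best for the edge version being $O(\log k\log\log k)$.

We give deterministic polynomial-time constant factor approximations for both versions, with arbitrary nonnegative weights. The ratio is 42 for edges and a much larger absolute constant for nodes. The node algorithm also handles other restrictions on which terminals may share a block. For example, it is an $O(p^3)$-approximation when each block may keep at most $p$ terminals.

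## 1 Introduction

In Subset Feedback Vertex Set (Subset-FVS) and Subset Feedback Edge Set (Subset-FES), one deletes nodes or edges of minimum weight from an undirected graph so that no terminal remains on a cycle. Chekuri and Madan [8] found labeling relaxations with constant integrality gap for both problems, by reading a solution through its block-cut-vertex tree.

Their analysis first modifies the instance so that every cycle through a terminal contains at least two terminals. We ask what happens when this normalization becomes the definition. A cycle through a single terminal is then harmless. Is there still a constant factor approximation? More generally, can one control which terminals share a block at a cost independent of the total number of terminals?

The first question leads to two problems from the literature on multi-route cuts. Each has as input an undirected graph $G=(V,E)$ and a set $S\subseteq V$ of $k$ terminals.

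**Edge 2-Route Multiway Cut (Edge-2-MWC):** Given edge weights $w\ge0$, delete edges of minimum weight so that no two terminals are joined by two edge-disjoint paths.

**Node 2-Route Multiway Cut (Node-2-MWC):** Given node weights $w\ge0$, delete nodes of minimum weight so that no cycle contains two terminals.

For the second question, a *block* will mean a maximal 2-connected subgraph with at least three nodes.

**Block Separation:** We are given node weights $w\ge0$, a family of nonempty *forbidden* subsets of $S$, and integers $p\ge1$ and $q\ge2$. Each forbidden set has at most $q$ terminals, and every set of more than $p$ terminals contains a forbidden set. Delete nodes of minimum weight so that no block contains a forbidden set. The family may be specified by a polynomial-time routine that finds a forbidden subset of a given set whenever one exists.

Node-2-MWC is the case $p=1$, $q=2$ in which all pairs are forbidden.

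By the normalization in [8], Edge-2-MWC and Node-2-MWC generalize Subset-FES and Subset-FVS. They inherit APX-hardness and the $\Omega(\log |V|)$ integrality gap of the hitting set LP [10]. Chekuri and Khanna [7] gave the first polylogarithmic approximations. Barman and Chawla [1] obtained $O(\log^2k)$ for both versions. For edges this was improved to $O(\log^{1.5}k)$ by Chuzhoy *et al.* [9], and to $O(\log k\log\log k)$ by Guruganesh, Sanità and Swamy [14], who also treat node variants. We remove the dependence on $k$.

**Theorem 1.1.** *There are deterministic polynomial-time approximation algorithms with ratio $42$ for Edge-2-MWC and with ratio less than $70000$ for Node-2-MWC.*

**Theorem 1.2.** *Block Separation has a deterministic polynomial-time $O(p^2q)$-approximation. In particular, deleting nodes of minimum weight so that every block has at most $p$ terminals admits an $O(p^3)$-approximation.*

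We have not optimized the constants, and they do not improve the known ratios for the subset feedback problems themselves.

Some dependence on $p$ is necessary under the Unique Games Conjecture, even for $q=2$. Take a node multicut instance with undeletable terminals and join a new undeletable node to every terminal. Two terminals now share a block exactly when they are connected without the new node. Multicut has no constant factor approximation under the conjecture [6].

### 1.1 The idea behind the algorithms

In the relaxations of [8], labels may change for free only across certain *special* edges, which are known in advance. In our problems a terminal may keep a large 2-connected piece of the graph, and we do not know where that piece ends.

We choose the special edges in a first rounding step. Given LP lengths, we cut around each terminal $t$ so that the cycles through $t$ that stay near $t$ are confined to a small cluster. The cut is a level set of the potential used by Suurballe and Tarjan [17] for shortest pairs of disjoint paths. Labeling constraints ensure that few terminals can cut any given edge or node. In the second step we declare the exits of the clusters special and solve a subset feedback problem.

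The difficulty is that this new instance may be far more expensive than the original one, since an optimum solution need not respect our clusters. We therefore solve it together with *cost shares* on the special edges. The total share is a constant fraction of what we pay. Moreover, any deletion set costs at least the shares of those special edges that it takes off all cycles.

The fractional labels assert that each exit is respected to a constant extent. If the total share is too large, they violate a linear inequality that the optimum satisfies. We add that inequality and repeat, in the round-or-cut manner of Carr *et al.* [4].

### 1.2 Other Related Work

Subset-FES has a 2-approximation [10] and Subset-FVS has an 8-approximation [11]. Chandrasekaran *et al.* [5] relate the relaxation of [8] to orientation constraints for Feedback Vertex Set. Our node relaxation has a similar flavor.

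For multiway cut with any number of routes, [14] gives bicriteria algorithms that exceed the permitted connectivity by a factor greater than two. Their cost ratio is constant for unit weights and $O(\log k)$ in general. Our algorithms meet the connectivity requirement exactly.

Jansen and Roy [15] study unweighted Node-2-MWC with undeletable, nonadjacent terminals under the name Multiway Near-Separator. They give a fixed-parameter algorithm. They also give a 14-approximation for the case where a single node is a solution and one seeks a solution avoiding it.

Bounding the number of nodes per block, which is the case $S=V$, was studied in the parameterized setting by Bonnet *et al.* [3]. For a fixed bound, a randomized constant factor approximation for that case follows from Włodarczyk's work on weighted minor deletion [18]. That work relies on the remaining graph having bounded treewidth, which need not hold when $S\ne V$.

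### 1.3 Organization

Section 2 treats Edge-2-MWC. Section 3 reuses two of its lemmas to treat Block Separation, and hence Node-2-MWC. Weights are nonnegative integers throughout, and undeletable elements are modeled by sufficiently large weights. We write $w\cdot z$ for the weight of a fractional solution and $\delta(U)$ for the edges leaving $U$.

## 2 LP-based constant factor approximation for Edge-2-MWC

### 2.1 LP formulation

Let $F$ be a feasible solution. The *class* of a terminal $t$ consists of $t$ and all nodes joined to it by two edge-disjoint paths in $G-F$. Being so joined is an equivalence relation, so different terminals have disjoint classes.

Let $z(e)$ indicate that $e\in F$, and let $x(v,t)$ indicate that $v$ is in the class of $t$. We call $(x,z)$ the *vector of $F$*. It satisfies

$$\sum_{t\in S}x(v,t)\le1\qquad (v\in V),\tag{1}$$

$$x(v,t)+z(P)\ge1\qquad (P\text{ a union of two edge-disjoint }t\text{–}v\text{ paths}).\tag{2}$$

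We allow $P=\emptyset$ when $v=t$, so $x(t,t)=1$. In the relaxation all variables lie in $[0,1]$. Constraints (2) can be separated by minimum cost flow.

### 2.2 Rounding scheme and analysis

**Theorem 2.1.** *Given $\beta$ and a point $(x,z)$ of the relaxation with $w\cdot z\le\beta$, one can find in polynomial time either*

- *a feasible solution of weight at most $42\beta$, or*
- *a linear inequality violated by $(x,z)$ and satisfied by the vector of every feasible solution of weight at most $\beta$.*

*The encoding length of the inequality is polynomial in that of the instance and $\beta$, independently of $(x,z)$.*

This implies the edge part of Theorem 1.1. For an integer $\beta$, run the ellipsoid method [13]. At each query point, check the relaxation and the constraint $w\cdot z\le\beta$, and then apply Theorem 2.1.

If only violated inequalities are ever returned, the method certifies in polynomial time that they have no common solution. This is impossible when $\beta\ge\mathrm{OPT}$. So every such $\beta$ yields a solution of weight at most $42\beta$, and binary search finds a successful $\beta\le\mathrm{OPT}$.

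The first rounding step rests on the following lemma. It is essentially due to Suurballe and Tarjan [17], and we include a short proof.

**Lemma 2.2.** *Consider a digraph with arc costs $\kappa\ge0$ and a spanning out-arborescence $T$ of cost zero rooted at $t$. Let $g(v)\in[0,\infty]$ be the minimum total cost of two arc-disjoint $t$–$v$ paths, with $g(t)=0$. Write $T[u,v]$ for the undirected tree path between $u$ and $v$.*

*(a) If $(u,v)$ is a non-tree arc and $s\in T[u,v]$, then $g(v)\le g(s)+\kappa(u,v)$.*

*(b) Let $\theta\ge0$. Any two arc-disjoint paths from $t$ to a node with $g>\theta$ include a non-tree arc $(u,v)$ such that $g(v)>\theta$ and $g(s)\le\theta$ for some $s\in T[u,v]$.*

*Proof:* (a) Assume $v\neq t$ and $g(s)<\infty$. Take the union of $T$, the arc $(u,v)$, and an optimal pair of paths to $s$. Its cost is at most $g(s)+\kappa(u,v)$. By Menger's theorem it suffices to show that two of its arcs enter every set $Q$ with $v\in Q$ and $t\notin Q$.

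If $s\in Q$, the two paths supply these arcs. If $u\notin Q$, then $(u,v)$ and a tree arc enter $Q$. Otherwise $u$ and $v$ lie in different components of the forest that $T$ induces on $Q$, and a tree arc enters each of them.

(b) Consider the forest that $T$ induces on $\{g>\theta\}$, and let $Q$ be its component containing the common end of the paths. Exactly one tree arc enters $Q$, so one of the paths enters $Q$ by a non-tree arc $(u,v)$. Walk in the tree from $v$ to $u$, and take $s$ to be the first node outside $Q$. □

Let $G_0$ be $G$ without the edges that have $z(e)\ge1/14$. Fix a terminal $t$ and work in its component of $G_0$ with lengths $z$. Let $d_t(v)$ be the distance from $t$. Let $D_t(v)$ be the minimum total length of two edge-disjoint $t$–$v$ paths.

Replace each edge $uv$ by two opposite arcs, with costs

$$\kappa_t(u,v)=z(uv)+d_t(u)-d_t(v)\in[0,2z(uv)].$$

A shortest path tree has cost zero, and a $t$–$v$ path costs its length minus $d_t(v)$. Opposite uses of an edge can be cancelled. Hence the function in Lemma 2.2 is $g_t=D_t-2d_t$.

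> **Algorithm 1: Initial cut for Edge-2-MWC**
>
> 1. Choose $\theta\in[0,1/7)$ uniformly at random.
> 2. Terminal $t$ *cuts* an edge $uv$ of $G_0$ if $d_t(u),d_t(v)\le1/7$ and
> $$\max\{g_t(u),g_t(v)\}>\theta,\qquad g_t(v)\le\theta+\kappa_t(u,v),\qquad g_t(u)\le\theta+\kappa_t(v,u).$$
> 3. Return the set $Y$ consisting of all cut edges and all edges outside $G_0$.

For $r\in[0,1/7)$ put $U_t=\{v:d_t(v)\le r\}$. Let $H=G-Y$, and let $K_t$ be the node set of the 2-edge-connected component of $t$ in $H[U_t]$.

**Lemma 2.3.** *We have $\mathbb E[w(Y)]\le14\beta$. For every $\theta$ and $r$, each $v\in K_t$ has $x(v,t)>4/7$.*

*Proof:* If $t$ cuts $uv$ for some $\theta$, then

$$D_t(v)\le\theta+z(uv)+d_t(u)+d_t(v)<\tfrac17+\tfrac1{14}+\tfrac27=\tfrac12,$$

and the same holds for $u$. By (1) and (2), at most one terminal can ever cut $uv$. It does so only when $\theta$ lies in an interval of length at most $2z(uv)$. Thus $\Pr[e\in Y]\le14z(e)$ for edges of $G_0$, and this bound is trivial for the other edges.

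Suppose a node of $K_t$ has $g_t>\theta$. Apply Lemma 2.2(b) to two edge-disjoint paths that reach it in $H[U_t]$, obtaining $(u,v)$ and $s$. Part (a) gives $g_t(v)\le\theta+\kappa_t(u,v)$. If the opposite arc is not in the tree, (a) also gives $g_t(u)\le\theta+\kappa_t(v,u)$. If it is in the tree, then $s=u$ and the same inequality holds. So $t$ cuts $uv$, a contradiction.

Every $v\in K_t$ therefore has $D_t(v)\le\theta+2r<3/7$, and (2) completes the proof. □

In particular, $K_t$ contains no terminal other than $t$. Now fix one end $h(e)$ of every edge, and define

$$\Phi(x)=\sum_{t\in S}\ \sum_{e\in\delta_{G_0}(U_t)}w(e)\,x(h(e),t).$$

For uniformly random $r$, an edge $e$ of $G_0$ leaves $U_t$ with probability at most $7z(e)$. So (1) gives $\mathbb E[\Phi(x)]\le7\beta$.

Each threshold has only polynomially many distinct outcomes. By trying them all, we fix $\theta$ and $r$ with $w(Y)\le14\beta$ and $\Phi(x)\le7\beta$.

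### 2.3 Second step of rounding

Given a set $E_s$ of special edges, call a cycle *special* if it contains one of them. The next lemma adds cost shares to the known factor 2 for Subset-FES [10]. Its use of a Gomory–Hu tree is in the spirit of [16, 2].

**Lemma 2.4.** *Given a graph $H$ with edge weights $c\ge0$ and special edges $E_s$, one can find in polynomial time an edge set $Z$ meeting all special cycles, and shares $\pi:E_s\to\mathbb Q_{\ge0}$, such that $c(Z)\le2\pi(E_s)$ and*

$$\pi\big(\{e\in E_s:e\text{ lies on no cycle of }H-F\}\big)\le c(F)\qquad\text{for every }F\subseteq E(H).$$

*Proof:* Subdivide each special edge once. One half is ordinary and keeps the weight, while the other is special and undeletable. The special edges now form a forest.

Compute a Gomory–Hu tree [12] for the ordinary edges, on all nodes. The weight of each tree edge is the minimum cut value between its ends, and the two sides of that tree edge form such a minimum cut.

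Insert the special edges into the tree one at a time. Each inserted edge $e$ closes a cycle containing at least one Gomory–Hu edge. Remove the lightest such edge, and let $\pi(e)$ be half its weight.

Let $Z$ be the union of the cuts represented, in the original tree, by the removed edges. Then $c(Z)\le2\pi(E_s)$. An ordinary edge outside $Z$ has both ends in one component of the remaining Gomory–Hu edges. The special edges form a tree on these components, so $Z$ meets all special cycles.

Now fix $F$, and let $A$ be the set of special edges on no cycle of $H-F$. Call the components of $H-F-A$ *parts*. The edges of $A$ form a forest on the parts. Let $\omega(P)$ be the weight of the ordinary edges leaving a part $P$. These edges belong to $F$, so $\sum_P\omega(P)\le2c(F)$.

For $\lambda>0$, let $n_\lambda$ be the number of parts with $\omega(P)\ge\lambda$, and merge these parts into one node. The forest $A$ becomes a multigraph of cycle rank at most $n_\lambda$. A Gomory–Hu edge of weight at least $\lambda$ has its ends in the same part or in two merged parts, so its ends are now identified. The ends of each special edge outside $A$ are also identified.

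If $e\in A$ and $2\pi(e)\ge\lambda$, its ends are joined by a path of earlier special edges and Gomory–Hu edges of weight at least $\lambda$. In the multigraph, $e$ is therefore a loop or closes a cycle with earlier edges of $A$. There are at most $n_\lambda$ such edges. Hence

$$2\pi(A)\le\int_0^\infty n_\lambda\,d\lambda=\sum_P\omega(P)\le2c(F).\qquad\square$$

Apply the lemma to $H=G-Y$ with $c=w$ and $E_s=\bigcup_t\delta_H(K_t)$. The set $Y\cup Z$ is feasible, because after its removal the class of $t$ lies inside $K_t$. For each $e\in E_s$, fix a terminal $t_e$ with $e\in\delta_H(K_{t_e})$, and let $u_e$ be the end of $e$ in $K_{t_e}$.

**Lemma 2.5.** *The vector $(x^*,z^*)$ of every feasible solution $F$ satisfies*

$$\sum_{e\in E_s}\pi(e)\,x^*(u_e,t_e)\le w\cdot z^*+\Phi(x^*).\tag{3}$$

*Proof:* For each $t$, add to $F$ the edges $e\in\delta_{G_0}(U_t)$ with $x^*(h(e),t)=1$. The resulting set $F'$ weighs at most the right side of (3). By Lemma 2.4, it suffices to show that an edge $e\in E_s$ with $x^*(u_e,t_e)=1$ lies on no cycle of $H-F'$.

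Suppose $C$ is such a cycle, and put $t=t_e$. Since $C$ avoids $F$ and contains $u_e$, all its nodes are in the class of $t$. Since it also avoids $F'$, it cannot leave $U_t$. It is thus a cycle of $H[U_t]$ that meets $K_t$, so it lies inside $K_t$. This contradicts $e\in\delta_H(K_t)$. □

*Proof of Theorem 2.1:* If $(x,z)$ violates (3), return that inequality. Its coefficients are computed in polynomial time from $w$ and from sets of nodes and edges, which bounds their encoding length.

Otherwise, Lemma 2.3 gives $\frac47\pi(E_s)\le\beta+7\beta$. So $\pi(E_s)\le14\beta$, and $w(Y\cup Z)\le14\beta+28\beta=42\beta$. □

## 3 LP-based approximation for Block Separation

We assume that $G$ is simple, since parallel edges do not affect the node sets of blocks. The new obstacle is that a cut node may share blocks with arbitrarily many terminals. All of them could try to cut it, and the second step could need a copy of it for each. Rooting the block-cut-vertex tree lets us control both effects.

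### 3.1 LP formulation

Let $X$ be feasible, and root each component of $G-X$ at a node. The *top* of a block is its node nearest the root. Each node $v$ is a non-top node of at most one block, which we call its *parent block*.

The *vector of $X$* has the following 0/1 coordinates, where $t\in S$ and $v\ne t$ in the last two.

- $z(v)$ indicates that $v\in X$.
- $x(v,t)$ indicates that $v$ has a parent block and that this block contains $t$.
- $y(v,t)$ indicates that $t$ has a parent block and that its top is $v$.

It satisfies

$$\sum_t x(v,t)\le p\quad(v\in V),\qquad\qquad\sum_v y(v,t)\le1\quad(t\in S),\tag{4}$$

$$x(v,t)+y(v,t)+z(C)\ge1\quad(C\text{ a cycle through }t\text{ and }v\neq t).\tag{5}$$

To see (5), suppose $C$ survives in a block $B$. If $v$ is not the top of $B$, then $x(v,t)=1$. If it is, then $B$ is the parent block of $t$ and $y(v,t)=1$.

The relaxation consists of (4) and (5), with variables in $[0,1]$. Separation is again by minimum cost flow.

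One further family of inequalities is generated only when needed. Let $I$ be forbidden, and let $C_t\ni t$, for $t\in I$, be cycles with a common edge. If they all survived, they would lie in one block. Hence

$$\sum_{t\in I}z(C_t)\ge1.\tag{6}$$

### 3.2 Rounding scheme and analysis

Set

$$\varepsilon=\frac1{42q},\qquad M=(3p+1)\Big(1+\frac{p+1}{2\varepsilon}\Big),\qquad \rho=\frac{12p}{\varepsilon}+192M.$$

**Theorem 3.1.** *The statement of Theorem 2.1 holds for Block Separation and the relaxation (4)–(5), with $\rho$ in place of $42$.*

We have $\rho=O(p^2q)$, and $\rho=66288$ when $p=1$ and $q=2$. The ellipsoid argument of Section 2.2 therefore gives Theorem 1.2 and the node part of Theorem 1.1.

We begin with a node form of the cutting rule. The length of a path includes both its ends.

**Lemma 3.2.** *Let $\ell\ge0$ be node lengths with $\ell(t)=0$. Let $d(u)$ be the distance from $t$. For $u\neq t$, let $D(u)$ be the minimum length of a cycle through $t$ and $u$, and put $g(u)=D(u)-2d(u)+\ell(u)$. Let $\theta\ge0$, and let $C$ be a cycle through $t$ on which no node $u\ne t$ satisfies either of*

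$$\text{(A)}\quad g(u)-\ell(u)\le\theta<g(u)+\ell(u),$$

$$\text{(B)}\quad g(u)\le\theta\ \text{ and }\ d(u)-\ell(u)\le\theta<d(u).$$

*Then every node of $C$ has $d\le\theta$, and every edge of $C$ lies on a cycle through $t$ of length at most $3\theta$.*

*Proof:* Restrict to the component of $t$, and subdivide every edge by a node of length zero. The new nodes satisfy neither (A) nor (B), and the values at the old nodes are unchanged.

Form a digraph with root $t^+$ and with a zero-cost arc $(v^-,v^+)$ for each $v\ne t$. For adjacent $u,v$ with $v\ne t$, add an arc $(u^+,v^-)$ of cost

$$\kappa(u,v)=d(u)+\ell(v)-d(v)\in[0,\ell(u)+\ell(v)].$$

A shortest path tree gives a spanning arborescence $T$ of cost zero. Two arc-disjoint paths to $v^-$ correspond to a cycle through $t$ and $v$. So the function of Lemma 2.2 equals $g(v)$ at $v^-$, and it is infinite at $v^+$ for $v\neq t$.

Suppose some node of $C$ has $g>\theta$. Lemma 2.2 gives an edge $uv$ of $C$ whose arc $(u^+,v^-)$ is not in $T$, and a node $s\in T[u^+,v^-]$ of value at most $\theta$, with

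$$\theta<g(v)\le\theta+\kappa(u,v).$$

If $\ell(u)=0$, then $\kappa(u,v)\le\ell(v)$ and $v$ satisfies (A), a contradiction.

Otherwise $u\ne t$ and $\ell(v)=0$. Since $d(u)-d(v)=\kappa(u,v)>0$, the node $u$ is not an ancestor of $v$. Hence $u^-\in T[u^+,v^-]$, and Lemma 2.2(a) gives

$$\theta<g(v)\le g(u)+\ell(u).$$

The node $s$ is neither $u^+$ nor $v^-$, so it also lies on $T[v^+,u^-]$. If $(v^+,u^-)$ is not a tree arc, Lemma 2.2(a) gives $g(u)\le\theta+\ell(u)$. If it is a tree arc, then $s=u^-$ and the same bound holds. So $u$ satisfies (A), again a contradiction.

Thus $g\le\theta$ on $C-t$. Walking along $C$ from $t$, the first node with $d>\theta$ would satisfy (B), so there is none. Therefore $D\le3\theta$ on $C-t$. At the subdividing nodes, this is the claim about edges. □

Let $G_0$ be $G$ without the nodes that have $z(v)\ge\varepsilon$. Write $\operatorname{dist}$ for $z$-distance in $G_0$.

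For a terminal $t$ of $G_0$, at most one node $v$ has $y(v,t)>1/2$. Call it $a_t$, and put $a_t=t$ if there is none. Let $\ell_t$ equal $z$, except that it is zero at $t$ and $a_t$. This shortens any path or cycle by less than $2\varepsilon$. Define $d_t,D_t,g_t$ in $G_0$ from $\ell_t$ as in Lemma 3.2.

> **Algorithm 2: Initial cut for Block Separation**
>
> 1. Choose $\theta\in[0,\varepsilon)$ uniformly at random.
> 2. A terminal $t$ of $G_0$ *cuts* $u\ne t$ if $d_t(u)\le9\varepsilon$ and $u$ satisfies (A) or (B) for $\ell_t$.
> 3. Return the set $Y$ consisting of all cut nodes and all nodes outside $G_0$.

**Lemma 3.3.** $\mathbb E[w(Y)]\le12p\beta/\varepsilon$.

*Proof:* Suppose $t$ cuts $u$ for some $\theta$. Then $\ell_t(u)>0$, so $u\ne a_t$ and $y(u,t)\le1/2$. Both (A) and (B) imply $D_t(u)\le\theta+2d_t(u)<19\varepsilon$. So $t$ and $u$ lie on a cycle of $z$-length less than $21\varepsilon\le1/4$, and (5) gives $x(u,t)>1/4$.

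By (4), at most $4p$ terminals can ever cut $u$. Each does so with probability at most $3z(u)/\varepsilon$. Hence $\Pr[u\in Y]\le12p\,z(u)/\varepsilon$, which also holds for nodes outside $G_0$. □

By enumeration, fix $\theta$ with $w(Y)\le12p\beta/\varepsilon$. Put $G_1=G-Y$. For a terminal $t$ of $G_1$, let

$$U_t=\{v\in V(G_1):\operatorname{dist}(t,v)\le9\varepsilon\}.$$

A *cluster of $t$* is a block of $G_1[U_t]$ that contains $t$.

**Lemma 3.4.**

1. *In a cluster of $t$, every node has distance less than $3\varepsilon$ from $t$, and every edge lies on a cycle of $G_0$ through $t$ of $z$-length less than $5\varepsilon$. Every node $v\notin\{t,a_t\}$ of the cluster has $x(v,t)>1/3$.*
2. *Two clusters that share two nodes are equal.*
3. *A cluster is a cluster of every terminal it contains.*

*Proof:* Every edge of a cluster of $t$ lies on a cycle through $t$ inside the cluster. Lemma 3.2 applies to that cycle, since none of its nodes was cut. Restoring the lengths of $t$ and $a_t$ gives the two length bounds. Then (5) gives $x(v,t)>1/2-5\varepsilon>1/3$.

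Suppose clusters $K$ of $t$ and $K'$ of $t'$ share two nodes. Their union is 2-connected. It lies in $U_t$, by part 1 and the triangle inequality. Maximality gives $K'\subseteq K$, and symmetry gives equality.

Finally, if a cluster $K$ contains a terminal $t'$, then $K$ lies in $U_{t'}$. So $K$ is contained in a cluster of $t'$, and equals it by part 2. □

Suppose a cluster contains a forbidden set $I$. Fix any edge of the cluster. Lemma 3.4 supplies cycles $C_t$, $t\in I$, through this edge, of total length less than $5\varepsilon q<1$. They can be found by minimum cost flow, and we return the violated inequality (6). From now on, no cluster contains a forbidden set.

### 3.3 Second step of rounding

We first transfer the cost shares of Lemma 2.4 to node weights. The LP and the threshold rounding in the next proof adapt those of Chekuri and Madan [8], using one label for each end of a special edge.

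**Lemma 3.5.** *Given a graph $H$ with node weights $w\geq 0$ and special edges $E_s$, one can find in polynomial time a node set $Z$ meeting all special cycles, and shares $\pi:E_s\to\mathbb Q_{\ge0}$, such that $w(Z)\le64\pi(E_s)$ and*

$$\pi\big(\{e\in E_s:e\text{ lies on no cycle of }H-X\}\big)\le w(X)\qquad\text{for every }X\subseteq V(H).$$

*Proof:* We find $Z$ and edge weights $c\ge0$ with two properties:

- $c(\delta(v))\le w(v)$ for every node $v$;
- $w(Z)\le32c(F)$ for every edge set $F$ meeting all special cycles.

The lemma then follows from Lemma 2.4 applied to $c$, since the edges incident to $X$ have $c$-weight at most $w(X)$.

*The LP.* Subdivide each ordinary edge once. Replace each special edge $uv$ by a path $u,a,b,v$ in which only $ab$ is special. Call the edges incident to original nodes *links*. The ends of the new special edges serve as labels.

Using nonnegative variables, minimize $\sum_{v\in V(H)}w(v)\zeta(v)$ subject to

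$$\begin{aligned}
\textstyle\sum_a\mu(u,a)&\le1&&\text{for each node }u,\\
\mu(a,a)+\mu(b,b)&=1&&\text{for each special edge }ab,\\
|\mu(u,a)-\mu(v,a)|&\le\eta(uv)&&\text{for each link }uv\text{ and label }a,\\
\eta(C)&\ge1&&\text{for each special cycle }C,\\
\eta(f)&\le\zeta(v)&&\text{for each link }f\text{ at an original node }v.
\end{aligned}$$

Here $\eta(C)$ is the sum over the links of $C$. The cycle constraints have a polynomial-size description by distance variables. Take an optimal solution, of value $\Lambda$.

*Rounding.* Choose $\sigma\in(1/3,1/2)$ uniformly, and put $L(u)=\{a:\mu(u,a)>\sigma\}$. Then $|L(u)|\le2$. Delete each original node $v$ that has a neighbor with a different label set.

Deletion of $v$ requires $\sigma$ to be within $\zeta(v)$ of some $\mu(v,a)$. At most two of these values exceed $1/3$, and each accounts for an interval of length $2\zeta(v)$. The others together account for at most $(1/3,1/3+\zeta(v)]$. So $v$ is deleted with probability at most $30\zeta(v)$. By enumeration, fix $\sigma$ with deletion cost at most $30\Lambda$.

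In the remaining graph, contract all links. This gives a multigraph of special edges, each of whose nodes has a well-defined label set. For a special edge $ab$ with $a\in L(a)$ and $b\in L(b)$, charge $1/2$ to each end. Otherwise, say $b\notin L(b)$. Then $\mu(a,a)\ge1-\sigma$, so $L(a)=\{a\}$, and we charge $1$ to the end $a$.

A contracted node is charged at most once for each of its labels, and it receives a full charge only if it has a single label. So it receives at most $1$ in total. Each component of the multigraph thus has no more edges than nodes, and contains at most one cycle.

A special cycle of the uncontracted graph projects to a closed trail, which must be this unique cycle. Hence, in each component that still has special cycles, one special edge $ab$ lies on all of them.

Every other $a$–$b$ path has $\sum_v2\zeta(v)\ge1$, summed over its original nodes. By max-flow min-cut, these paths can be met by original nodes of weight at most $2\sum_vw(v)\zeta(v)$, summed over the component. Adding these cuts gives $Z$, with $w(Z)\le32\Lambda$.

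*The edge weights.* Let $c(f)\ge0$ be optimal dual multipliers for the constraints $\eta(f)\le\zeta(v)$. By LP duality, the multipliers at $v$ sum to at most $w(v)$. Also $\sum_fc(f)\eta(f)\ge\Lambda$ for every $(\mu,\eta)$ satisfying the first four families of constraints. Give each edge of $H$ the smaller multiplier of its two links. Then $c(\delta(v))\le w(v)$.

Let $F\subseteq E(H)$ meet all special cycles. Delete the cheaper link of each edge of $F$, and let $\eta$ indicate the deleted links. The special edges form a forest on the components formed by the remaining links. Root each tree of this forest. Label each non-root component by its own end of its parent edge, and leave the root components unlabeled. This defines a feasible pair $(\mu,\eta)$, so $c(F)\ge\Lambda\ge w(Z)/32$. □

We now build the subset feedback instance. For each cluster $K$, fix a terminal $t_K\in K$. The *anchor* of $K$ is $a_{t_K}$ if that node lies in $K$, and is $t_K$ otherwise.

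Obtain $H$ from $G_1$ as follows. For every cluster $K$ and every non-anchor node $v\in K$:

1. create a copy $v_K$ of weight $w(v)$;
2. reattach the edges of $K$ at $v$ to $v_K$;
3. add an edge $vv_K$, called a *joint*.

This is well defined because clusters are edge-disjoint. The set $E_s$ consists of the joints and of those edges of $G_1$ that are incident to a terminal and belong to no cluster.

Each node $v$ has at most $3p+1$ representatives in $H$, counting itself. Indeed, a copy $v_K$ with $v\ne t_K$ has $x(v,t_K)>1/3$ by Lemma 3.4. Different such clusters have different terminals $t_K$, so there are at most $3p-1$ such copies. A copy with $v=t_K$ requires $K$ to contain both $v$ and $a_v\ne v$, which holds for at most one cluster.

Apply Lemma 3.5 to $H$, obtaining $Z$ and $\pi$. Let $Z'$ be the set of nodes of $G_1$ that have a representative in $Z$.

**Claim 3.6.** *The set $Y\cup Z'$ is feasible.*

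*Proof:* Let $C$ be a cycle of $G_1-Z'$ through a terminal. Inserting joints where needed turns it into a cycle of $H-Z$, which cannot be special. So the edges of $C$ at that terminal belong to clusters. Let $K$ be one of these clusters.

If $C\not\subseteq K$, a maximal subpath of $C$ consisting of edges of $K$ has two distinct ends. One of them is not the anchor, and the lifted cycle uses its joint. This is impossible, so $C\subseteq K$.

Now take a block of $G_1-Z'$ that contains a terminal, and fix an edge of the block at that terminal. Every other edge of the block shares a cycle with it. So the whole block lies in one cluster and contains no forbidden set. □

For a joint $e=vv_K$ with $v\ne t_K$, put $\alpha_e(x)=x(v,t_K)$. For all other special edges put $\alpha_e(x)=1$. At our fractional point, every $\alpha_e(x)$ exceeds $1/3$.

**Lemma 3.7.** *The vector $(x^*,y^*,z^*)$ of every feasible $X$ with $w(X)\le\beta$ satisfies*

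$$\sum_{e\in E_s}\pi(e)\,\alpha_e(x^*)\le M\beta.\tag{7}$$

*Proof:* For each block $B$ of $G-X$, let $\ell_B$ equal the fractional lengths $z$, except that it is zero at the top of $B$. Let $d_B$ be the corresponding distance in $G_0$. The *centers* of $B$ are those of its terminals and its top that lie in $G_0$. There are at most $p+1$ of them.

Choose $\tau\in[3\varepsilon,5\varepsilon)$ uniformly. Form $X'$ by adding to $X$, for every block $B$, each node $u\in V(B)\cap V(G_0)$ such that

$$d_B(s,u)-\ell_B(u)\le\tau<d_B(s,u)\qquad\text{for some center }s\text{ of }B.$$

A node can be added only on behalf of its parent block. It is therefore added with probability at most $(p+1)z(u)/(2\varepsilon)$. So for some $\tau$, the set $\hat X$ of all representatives in $H$ of nodes of $X'$ has weight at most $M\beta$.

This construction has the following confinement property. *If a cycle of $G_0-X'$ lies in $B$ and has a node within distance $3\varepsilon$ of a center $s$ of $B$, then all its nodes are within distance $6\varepsilon$ of $s$.* To see this, walk along the cycle from that node. The first node with $d_B(s,\cdot)>\tau$ would belong to $X'$, so there is none. Restoring the length of the top adds less than $\varepsilon$.

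By Lemma 3.5, it remains to show that a special edge $e$ with $\alpha_e(x^*)=1$ lies on no cycle of $H-\hat X$. Suppose it does. Contracting the joints turns that cycle into a closed trail of $G_1-X'$, which we decompose into cycles.

*Case 1: $e$ is a non-cluster edge at a terminal $t$.* Let $C$ be the cycle of the decomposition that contains $e$. The terminal $t$ is a center of the block of $G-X$ containing $C$. By confinement, $C$ lies in $G_1[U_t]$. So $e$ belongs to a cluster of $t$, a contradiction.

*Case 2: $e=vv_K$ is a joint.* The trail contains exactly one edge of $K$ at $v$. Let $C$ be the cycle of the decomposition that contains this edge. Its other edge at $v$ is outside $K$. Let $B$ be the block of $G-X$ containing $C$.

If $v=t_K$, or if $v$ is the top of $B$, then $v$ is a center. So $C$ stays within $6\varepsilon$ of $v$, and hence within $9\varepsilon$ of $t_K$.

Otherwise $B$ is the parent block of $v$, and $x^*(v,t_K)=1$ says that $t_K$ is a center of $B$. Since $\operatorname{dist}(t_K,v)<3\varepsilon$, the cycle stays within $6\varepsilon$ of $t_K$.

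In both situations $C$ is a cycle of $G_1[U_{t_K}]$ that shares an edge with the block $K$. So $C\subseteq K$, a contradiction. □

*Proof of Theorem 3.1:* If a cluster contains a forbidden set, return the violated inequality (6). Otherwise, if the fractional point violates (7), return (7). The shares depend only on $H$, $E_s$ and $w$, so the encoding length is bounded as required.

In the remaining case $\pi(E_s)\le3M\beta$. By Lemmas 3.3 and 3.5, the feasible set $Y\cup Z'$ weighs at most

$$12p\beta/\varepsilon+192M\beta=\rho\beta.\qquad\square$$

**Concluding remarks:** Our algorithms generate inequalities as they run. A polynomial-size relaxation with a small integrality gap, as in [8], would be preferable, particularly for nodes. Two natural extensions are not covered by our proofs. One is 3-route multiway cut. The other is hitting all cycles through at least three terminals. The latter is not determined by the terminal sets of the blocks: $K_{2,n}$ with terminals on the large side is a single block with no such cycle.
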